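# Guaranteed Accuracy in Linear Time for Kernel Support Vector Machines at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a deterministic algorithm that trains a kernel support vector machine to a guaranteed accuracy, and whose run time is linear in the number of samples $n$ when the other parameters are fixed. Let $\lambda$ be the regularization parameter, $\varepsilon$ the primal accuracy, $K$ the largest kernel value over the data, and $N=K/(\lambda\varepsilon)$. The algorithm uses $O(n(1+N))$ kernel evaluations and real arithmetic operations and $O(n)$ memory. It returns a classifier with $O(1+N)$ support vectors and a feasible dual solution, with duality gap at most $\varepsilon$. It allows any positive semidefinite kernel, arbitrary sample weights and an unregularized offset. It also applies to any convex 1–Lipschitz loss for which values, subgradients and a best constant predictor are available. This improves the $O(n^2)$ guarantee of Hush, Kelly, Scovel and Steinwart (2006) for fixed $K$, $\lambda$ and $\varepsilon$ to $O(n)$.

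We also prove a lower bound for algorithms that access the patterns only through kernel evaluations and never return an inaccurate solution. For the hinge loss with $\varepsilon\le 1/100$ and $\min(n,N)\ge 2500$, every such algorithm needs $\Omega(n\min(n,N))$ evaluations in the worst case, even if it is randomized and the kernel is Gaussian. Thus when in addition $N\le n$, the cost of guaranteed accuracy in this model is $\Theta(nK/(\lambda\varepsilon))$, with no logarithmic gap.

**Keywords:** support vector machines, decomposition algorithms, approximation algorithms, derandomization, lower bounds

## 1. Introduction

A support vector machine (SVM) is trained by solving a quadratic programming (QP) problem approximately, and a basic question is how much computation a prescribed accuracy requires. Hush et al. (2006) studied this question for algorithms that take the primal accuracy $\varepsilon$ as an input and meet it on every problem instance. For a bounded kernel, a fixed regularization parameter $\lambda$ and a fixed accuracy they obtained a run time of $O(n^2)$ for $n$ samples. In this paper we reduce this to $O(n)$. We also determine the dependence on the remaining parameters, which enter only through
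$$N:=\frac{K}{\lambda\varepsilon},$$
where $K$ is the largest kernel value. Our algorithm is deterministic and uses $O(n(1+N))$ kernel evaluations and arithmetic operations. For $2500\le N\le n$ and $\varepsilon\le1/100$ we show that this is optimal up to a constant factor, among algorithms that work from kernel evaluations and always meet the accuracy.

There is a good reason to expect quadratic cost. When the classes overlap, every accurate dual solution has $\Omega(n)$ nonzero components (Hush et al., 2006, Theorem 12 and Remark 13). A *decomposition* algorithm that maintains the full gradient pays for one row of the kernel matrix each time it changes a component. This applies to the rate certifying algorithms of Hush and Scovel (2003), Simon (2004), List and Simon (2007) and Hush et al. (2006), and it does not depend on how the working sets are chosen. Even the exact evaluation of the dual criterion at such a solution takes $\Omega(n^2)$ kernel evaluations.

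The known faster methods give something up. The cutting plane method of Joachims (2006) takes linear time for linear kernels. The core vector machine of Tsang et al. (2005) treats the squared hinge loss and measures accuracy by the radius of an enclosing ball. Stochastic gradient methods without offset take about $N$ iterations, and hence about $N^2$ kernel evaluations (Shalev-Shwartz et al., 2011); see Cotter et al. (2012) for a comparison of such methods and Cesa-Bianchi et al. (2015) for lower bounds. These methods are faster than ours when $N\ll n$, but they can fail, and they do not report a failure. Our lower bound shows that no stopping rule can remove this possibility at a cost below order $nN$.

The closest deterministic result that we know is due to Bhattacharjee et al. (2024), who approximate a kernel matrix within $\delta Kn$ in spectral norm from $O(n/\delta^2)$ entries. Preserving the dual criterion to within $\varepsilon$ in this way takes order $nN^2$ entries, and the perturbed problem must then still be solved.

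Our algorithm changes about $n/N$ dual variables per iteration but pays for only one kernel row. It replaces the resulting change of the normal vector by a multiple of a single feature vector. A random choice of this vector would work. The difficulty is to choose it deterministically when the accumulated error involves $\Omega(n)$ samples and its norm is too expensive to compute. We construct an upper bound on this norm that can be controlled in $O(n)$ time per iteration, and we combine it with the optimization error in one potential function.

Several ingredients come from earlier work. The working sets are built from the pair decomposition in Hush et al. (2006, proof of Theorem 6). The dual step is of the kind used by Shalev-Shwartz and Zhang (2013), and the restart schedule follows Hazan and Kale (2014). Repeated halving in blocks goes back to Chazelle and Matoušek (1996). It has been used to compress a single kernel mean by Karnin and Liberty (2019) and Shetty et al. (2022), and our varying block sizes follow the same principle as the latter. Lu et al. (2022) use vector balancing to order stochastic gradient steps. Our deterministic choices use the method of conditional expectations (Raghavan, 1988). Hiding blocks in a kernel matrix, as our lower bounds do, also appears in Cesa-Bianchi et al. (2015) and Bhattacharjee et al. (2024).

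Section 2 states the problem, describes the algorithm and gives its accuracy and run time. Section 3 gives the lower bounds and works out the consequences for specific problems. Section 4 summarizes the results and their limits. The proofs are collected in Section 5, and the appendix contains pseudocode for the compression routine.

## 2. Definitions, Algorithms, and Main Theorems

Let $k$ be a kernel with Hilbert space $H$ and feature map $\phi$. Given patterns $x_1,\dots,x_n$ write $\phi_i:=\phi(x_i)$ and $K:=\max_i k(x_i,x_i)$, and assume $K>0$. Let $\lambda>0$ and let $u_i>0$ be weights with $\sum_iu_i=1$. The *primal* problem is to minimize
$$P(\psi,b):=\lambda\|\psi\|^2+\sum_{i=1}^nu_iL_i(\psi\cdot\phi_i+b)\tag{1}$$
over $\psi\in H$ and $b\in\mathbb R$. We make the following assumption on the losses.

**(A)** Each $L_i:\mathbb R\to\mathbb R$ is convex and 1–Lipschitz. The value $L_i(t)$ and a fixed choice of subgradient $L_i'(t)$ can be computed in constant time. A minimizer $b_0$ of $b\mapsto\sum_iu_iL_i(b)$ is given.

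Our main case is the hinge loss $L_i(t)=\max(0,1-y_it)$ with labels $y_i\in\{-1,1\}$. Here $b_0$ is the label of a class of largest weight, and (1) is the problem treated by Hush et al. (2006). The choice $u_i=1/n$ gives the standard *L1–SVM*. The *dual* QP problem for the hinge loss is
$$\max_a\ R(a):=1\cdot a-\frac1{4\lambda}\Big\|\sum_ia_iy_i\phi_i\Big\|^2\qquad\text{s.t.}\quad y\cdot a=0,\quad 0\le a_i\le u_i.\tag{2}$$
Both problems attain their optima, and they have the same optimal value $R^*\in[0,1]$. Other losses covered by (A) are the pinball loss, the insensitive loss of support vector regression, and the logistic loss when both labels occur.

We charge unit time for a real arithmetic operation or comparison, and time $c_k$ for a kernel evaluation.

**Definition 1** *A feasible point of an optimization problem is* $\varepsilon$–optimal *if its criterion value is within $\varepsilon$ of the optimal value. A* guaranteed algorithm *is a deterministic or randomized algorithm that accesses the patterns only by requesting values $k(x_i,x_j)$, and that on every instance returns, with probability one, coefficients $\beta\in\mathbb R^n$ and an offset $b$ such that $(\sum_i\beta_i\phi_i,b)$ is $\varepsilon$–optimal for (1).*

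Our main result is the following.

**Theorem 2** *Assume (A), let $\varepsilon>0$ and let $N=K/(\lambda\varepsilon)$. Procedure 1 is a deterministic guaranteed algorithm for (1). It runs in time*
$$O\big(n(1+N)(c_k+1)\big),$$
*stores $O(n)$ numbers, and returns $O(1+N)$ nonzero coefficients. The implied constants are absolute. For the hinge loss it also yields a feasible point $a$ of (2) such that the returned $(\psi,b)$ satisfies $P(\psi,b)-R(a)\le\varepsilon$.*

The procedure first replaces sample $i$ by $\lceil nu_i\rceil$ copies that share its weight equally. It then splits further samples in two until their number is a power of two. This leaves $P$ unchanged and produces fewer than $4n$ samples, each of weight at most $1/n$. In the rest of this section we may therefore assume that
$$n\text{ is a power of two and }u_i\le4/n.\tag{3}$$
The procedure then repeatedly halves an upper bound $\Gamma$ on the duality gap. Throughout, the vector $f$ holds the values $f_i=\psi\cdot\phi_i$. The other variables and the subroutines are described below.

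**Procedure 1** The main algorithm.

```
1: Train(x, k, L, u, λ, ε, b0)
2: split the samples so that (3) holds
3: Γ ← K/λ,  m ← 2^20,  ψ ← 0,  f ← 0,  I ← [b0 − Γ/64, b0 + Γ/64]
4: (I, b, α, h) ← Offset(f, I, Γ/32)
5: while (Γ > ε) do
6:     (ψ, f, I, b, α, h) ← Halve(ψ, f, I, b, α, h, Γ, m)
7:     Γ ← Γ/2,  m ← 2m
8: end while
9: Return(ψ, b, α, h), adding up the entries that belong to copies of a sample
```

### 2.1 Minorants and the Stopping Rule

It is convenient to represent a dual solution by affine lower bounds on the losses.

**Definition 3** *A* minorant *is a pair $(\alpha,h)\in\mathbb R^n\times\mathbb R^n$ such that $1\cdot\alpha=0$ and $u_iL_i(t)\ge h_i-\alpha_it$ for all $i$ and $t$. For a minorant define*
$$\psi_\alpha:=\frac1{2\lambda}\sum_i\alpha_i\phi_i,\qquad D(\alpha,h):=1\cdot h-\lambda\|\psi_\alpha\|^2,$$
$$\sigma(\psi,b\,|\,\alpha,h):=\sum_i\Big(u_iL_i(\psi\cdot\phi_i+b)-h_i+\alpha_i\,\psi\cdot\phi_i\Big).$$

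The Lipschitz condition implies $|\alpha_i|\le u_i$. For the hinge loss, every affine function that the algorithm produces is a convex combination of $0$ and $u_i(1-y_it)$. Hence $a_i:=h_i=y_i\alpha_i$ is feasible for (2) and $D(\alpha,h)=R(a)$.

**Lemma 4** *For every $(\psi,b)$ and every minorant $(\alpha,h)$ we have $\sigma(\psi,b\,|\,\alpha,h)\ge0$ and*
$$P(\psi,b)-D(\alpha,h)=\sigma(\psi,b\,|\,\alpha,h)+\lambda\|\psi-\psi_\alpha\|^2.\tag{4}$$
*In particular $D(\alpha,h)\le\inf P$.*

This is a form of the usual duality gap identity. List et al. (2007) use the case $\psi=\psi_\alpha$ to interpret dual stopping rules as primal bounds. We let $\psi$ be a sparse approximation of $\psi_\alpha$. The first term in (4) can be computed from $f$ in $O(n)$ time and serves as our stopping rule. The second term is only quadratic in the approximation error, and the algorithm keeps it small without evaluating it.

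### 2.2 Computing the Offset

An interval $I=[b_-,b_+]$ is a *bracket* for $f\in\mathbb R^n$ if
$$\sum_iu_iL_i'(f_i+b_-)\le0\le\sum_iu_iL_i'(f_i+b_+).$$
Any interval with $b_0$ in its interior is a bracket for $f=0$. Subgradients are nondecreasing, so if each $f_i$ changes by at most $\rho$ then $[b_--\rho,b_++\rho]$ is a bracket for the new vector. We call this *widening $I$ by $\rho$*.

**Lemma 5** *There is a routine* `Offset` *that, given $f$, a bracket $I$ for $f$ and $\eta>0$, returns a bracket of length at most $\eta$, an offset $b$ and a minorant $(\alpha',h')$ with*
$$1\cdot h'-\alpha'\cdot f\ \ge\ \sum_iu_iL_i(f_i+b)-2\eta.\tag{5}$$
*It takes $O(n\log(2+|I|/\eta))$ time and evaluates no kernels.*

### 2.3 Working Sets

Each iteration moves component $i$ of the current minorant a fraction $w_i$ of the way toward $(\alpha',h')$. In the next lemma $d=\alpha'-\alpha$, and $s_i$ is the first order gain from moving component $i$ all the way. The lemma provides a small working set that preserves the equality constraint and collects a fraction $1/m$ of the total gain.

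**Lemma 6** *Let $n$ and $m$ be powers of two and let $d,s\in\mathbb R^n$ with $1\cdot d=0$. There is an $O(n)$ time routine* `Select` *that returns $w\in[0,1]^n$ with*
$$d\cdot w=0,\qquad s\cdot w\ge\frac{1\cdot s}{m}.$$
*If $m\le n$ then $w$ has at most $2n/m$ nonzero components. If $m>n$ then it has at most two, and each is at most $n/m$.*

### 2.4 Compressing the Updates

An *atom* is a vector $c\phi_i$, stored as the pair $(c,i)$, and its *weight* is $|c|$. An iteration changes $\psi_\alpha$ by a sum of many atoms. The next theorem replaces each such sum by one atom before the next sum is known.

**Theorem 7** *Let $q\ge2$ be a power of two and let $\omega>0$. There is a deterministic routine* `Compress` *with the following properties. Its $t$th call receives a list of $q$ atoms of weight at most $\omega$, with sum $v_t$, and access to the values $p_t\cdot\phi_i$ of a vector $p_t\in H$. Both may depend on earlier outputs. It returns one atom $\tilde v_t$ of weight at most $q\omega$. There are numbers $E_0=0,E_1,E_2,\dots$ such that for every $t\ge1$*
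$$\Big\|\sum_{j\le t}(\tilde v_j-v_j)\Big\|^2\le E_t,\tag{6}$$
$$E_t-E_{t-1}+p_t\cdot(\tilde v_t-v_t)\le100K(q\omega)^2.\tag{7}$$
*The $t$th call uses $O(qt)$ kernel evaluations and operations, after which $O(qt)$ numbers are stored.*

With $p_t=0$ the squared error grows at most linearly in $t$, as it would for independent sampling. The vector $p_t$ lets us control the effect of the error on the progress of the optimization at the same time. We will have $q=2n/m$ and $t=O(m)$, so each call costs $O(n)$.

### 2.5 A Complete Algorithm

Procedure 2 combines the three routines. It first builds a fresh sparse approximation of $\psi_\alpha$. It then improves the minorant until the stopping rule is met. When $m>n$ no compression is needed.

**Procedure 2** This routine halves the bound on the duality gap.

```
1:  Halve(ψ, f, I, b, α, h, Γ, m)
2:  f_old ← f,  η ← Γ/32
3:  if (m ≤ n) then
4:      reset Compress with q ← 2n/m
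5:      cut the n atoms (α_i/(2λ)) φ_i into m/2 lists of length q
6:      ψ ← sum of Compress(list, 0) over these lists
7:  else ψ ← ψ_α
8:  f_i ← ψ·φ_i for all i,  widen I by max_i |f_i − f_old_i|
9:  loop
10:     (I, b, α', h') ← Offset(f, I, η)
11:     if (σ(ψ, b | α, h) ≤ Γ/4) then Return(ψ, f, I, b, α, h)
12:     d ← α' − α,  s_i ← h'_i − h_i − d_i f_i for all i
13:     w ← Select(d, s, m)
14:     α_i ← α_i + w_i d_i,  h_i ← h_i + w_i (h'_i − h_i) for all i
15:     v ← list of the atoms (w_i d_i/(2λ)) φ_i with w_i > 0
16:     if (m ≤ n) then ṽ ← Compress(v padded with zero atoms, (f − f_old)/6)
17:     else ṽ ← sum of v
18:     ψ ← ψ + ṽ,  f_i ← f_i + ṽ·φ_i for all i,  widen I by max_i |ṽ·φ_i|
19: end loop
```

**Theorem 8** *Assume (A) and (3). Let $\Gamma=2^{-j}K/\lambda$ and $m=2^{20+j}$ for an integer $j\ge0$. Suppose that Procedure 2 receives $(\psi,b)$ and a minorant $(\alpha,h)$ with $P(\psi,b)-D(\alpha,h)\le\Gamma$, the values $f_i=\psi\cdot\phi_i$, and a bracket for $f$ of length at most $\Gamma/16$. Then it stops after at most $30m$ updates, and its output satisfies the same conditions with $\Gamma/2$ in place of $\Gamma$. It takes $O(nm(c_k+1))$ time and $O(n)$ memory, and the returned $\psi$ is a sum of at most $31m$ atoms.*

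## 3. Lower Bounds and Operational Analysis

The lower bound of Hush et al. (2006, Theorem 12) counts the iterations of decomposition algorithms with working sets of size two. The bounds in this section apply to all guaranteed algorithms. The first one shows that a small set of kernel values cannot establish the accuracy of any solution, however that solution was found. It therefore applies to stopping rules as well as to training algorithms.

**Theorem 9** *Consider the L1–SVM with the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb R^n$, so that $K=1$. Let $\varepsilon\le1/100$ and $M:=\min(n,N)\ge2500$. There is a data set $T^0$ of size $n$ with the following property. For every set $\mathcal E$ of at most $10^{-6}nM$ index pairs and every $(\beta,b)$, there is a data set with the same labels as $T^0$ and the same kernel values on $\mathcal E$ for which $(\sum_i\beta_i\phi_i,b)$ is not $\varepsilon$–optimal. The same holds for every proposed solution $a$ of (2). Consequently every guaranteed algorithm makes more than $10^{-6}nM$ kernel evaluations on $T^0$ with probability one.*

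Multiplying the kernel and $\lambda$ by the same constant gives an equivalent problem, so the bound holds for every $K$. When $N>n$, Procedure 1 can be run on a stored kernel matrix. Theorems 2 and 9 therefore give the following.

**Corollary 10** *For the L1–SVM with $\varepsilon\le1/100$ and $\min(n,N)\ge2500$, the smallest worst case number of kernel evaluations of a guaranteed algorithm is $\Theta(n\min(n,N))$. If also $N\le n$, the smallest worst case run time is*
$$\Theta\Big(\frac{nK}{\lambda\varepsilon}(c_k+1)\Big),$$
*and it is attained deterministically with $O(n)$ memory.*

Theorem 9 uses one particular data set. The next theorem shows that a cost proportional to $n/\lambda$ is incurred on every instance whose optimal value and smallest kernel eigenvalue are not small.

**Theorem 11** *Consider any L1–SVM instance with optimal value $R^*>0$ whose kernel matrix has smallest eigenvalue at least $\theta>0$. Let $\varepsilon\le R^*/4$, and suppose that $M:=\min(\theta/\lambda,\,R^*n/128)$ is at least $10^4(R^*)^{-3}$. Then every algorithm that is guaranteed for all kernels with the same value of $K$ makes more than $10^{-7}(R^*)^5nM$ kernel evaluations on this instance with probability one.*

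We now compare run times for the two problems analyzed by Hush et al. (2006). Following them, we call a choice of parameters *operational* if $K$ is bounded above and $\lambda$ and $\varepsilon$ are bounded below, independently of $n$.

**Example 1** *For the L1–SVM with operational parameters, Theorem 2 gives a run time of $O(n(c_k+1))$ in place of $O(n^2(c_k+1))$. No kernel cache is needed. If instead $\lambda\propto n^{-\gamma_1}$ and $\varepsilon\propto n^{-\gamma_2}$ with $\gamma_1,\gamma_2>0$ and $K$ fixed, the run time is $O(n^{1+\gamma_1+\gamma_2}(c_k+1))$. When $\gamma_1+\gamma_2<1$ this is subquadratic, and by Corollary 10 it is optimal among guaranteed algorithms. The dependence on $N$ also improves. For $\lambda\le K$ the earlier two–stage algorithm solves the dual to an accuracy of order $\lambda\varepsilon^2/K$, which puts a term of order $nN^2$ in its bound.*

**Example 2** *In the SVM for density level detection, the weights of each class are inversely proportional to its size. If the smaller class has $n_1$ samples, the accuracy dependent term in Hush et al. (2006, Equation 17) is $(n/n_1)^2$ times the corresponding term for the L1–SVM. Theorem 2 does not depend on the weights, so the operational run time is $O(n(c_k+1))$ for any class sizes.*

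**Remark 12** *The conventional normal vector $\psi_\alpha$ can also be obtained in linear time. Run Procedure 1 with accuracy $\varepsilon'=\min(\varepsilon/2,\lambda\varepsilon^2/(16K))$. Since $\sigma$ is $2\sqrt K$–Lipschitz in $\psi$, Lemma 4 gives $P(\psi_\alpha,b)-D(\alpha,h)\le\varepsilon'+2\sqrt{K\varepsilon'/\lambda}\le\varepsilon$. The run time is $O(n(1+N^2)(c_k+1))$.*

## 4. Summary

We have given a deterministic algorithm that solves the weighted SVM problem with offset to primal accuracy $\varepsilon$ with $O(n(1+K/(\lambda\varepsilon)))$ kernel evaluations and operations. It applies to every kernel and to all losses that satisfy (A). Although an accurate dual solution may need $\Omega(n)$ nonzero components, the algorithm computes only $O(1+N)$ full rows of the kernel matrix. For the L1–SVM with $\varepsilon\le1/100$ and $2500\le N\le n$ its run time is optimal among guaranteed algorithms, so randomization gives no asymptotic advantage there unless errors are allowed.

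The results have several limits. The analysis assumes exact real arithmetic. The constants are large and have not been optimized, and we report no experiments. The lower bounds do not apply to algorithms that use the coordinates of the patterns directly. Finally, when $N$ is much larger than $n$ we determine the optimal number of kernel evaluations but not the optimal number of arithmetic operations.

## 5. Proofs

**Proof [Proof of Lemma 4]** Since $1\cdot\alpha=0$, adding $\alpha_ib$ to the $i$th term of $\sigma$ does not change the sum. Each term is then nonnegative by Definition 3. Since $\sum_i\alpha_i\,\psi\cdot\phi_i=2\lambda\,\psi\cdot\psi_\alpha$, we have
$$P(\psi,b)-D(\alpha,h)=\sigma(\psi,b\,|\,\alpha,h)+\lambda\|\psi\|^2-2\lambda\,\psi\cdot\psi_\alpha+\lambda\|\psi_\alpha\|^2,$$
which is (4). ■

**Proof [Proof of Lemma 5]** One of the two halves of a bracket is again a bracket, and it can be identified in $O(n)$ time. Bisect until the bracket $[b_-,b_+]$ has length at most $\eta$, and put $b=b_-$. Consider the tangents
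$$\ell_i^\pm(t):=u_i\big(L_i(f_i+b_\pm)+L_i'(f_i+b_\pm)(t-f_i-b_\pm)\big).$$
The slopes of the $\ell_i^-$ have a nonpositive sum and those of the $\ell_i^+$ have a nonnegative sum. Choose $\tau\in[0,1]$ so that the slopes of the functions $(1-\tau)\ell_i^-+\tau\ell_i^+$ sum to zero, and write these functions as $h_i'-\alpha_i't$. Then $(\alpha',h')$ is a minorant.

At $t=f_i+b$ we have $\ell_i^-(t)=u_iL_i(t)$, and the Lipschitz condition gives $\ell_i^+(t)\ge u_i(L_i(t)-2\eta)$. Summing over $i$ and using $1\cdot\alpha'=0$ gives (5). ■

**Proof [Proof of Lemma 6]** We write the all ones vector as a sum of at most $n$ nonnegative *pieces*, each orthogonal to $d$ and with at most two nonzero components. Each index with $d_i=0$ contributes its unit vector.

Give every other index the budget $|d_i|$. While some budget remains, choose $i$ and $j$ with positive budgets and $d_i>0>d_j$. Such a pair exists because the total budgets of the two signs are equal at every stage. Let $\delta$ be the smaller of the two budgets and subtract it from both. Form the piece with components $\delta/d_i$ at $i$ and $\delta/|d_j|$ at $j$. Each piece finishes at least one index, so there are at most $n$ pieces and they are found in $O(n)$ time. Add zero pieces to make exactly $n$.

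If $m\le n$, divide the pieces into $m$ groups of $n/m$ and let $w$ be the group sum with the largest inner product with $s$. If $m>n$, let $w$ be $n/m$ times the piece with the largest inner product with $s$. Since the pieces sum to the all ones vector, $w\in[0,1]^n$ and $s\cdot w\ge1\cdot s/m$ in both cases. ■

**Proof [Proof of Theorem 7]** Write $q=2^J$. A call proceeds through levels $\ell=1,\dots,J$. Level $\ell$ divides the current atoms into $2^{J-\ell}$ pairs and merges each pair into one atom. The atom that remains after level $J$ is $\tilde v_t$.

To merge $c\phi_i$ and $c'\phi_j$, put $W=|c|+|c'|$ and output either $W\,\mathrm{sign}(c)\phi_i$ or $W\,\mathrm{sign}(c')\phi_j$. The *error* $z$ of the merge is the output minus $c\phi_i+c'\phi_j$. At level $\ell$ we have $W\le2^\ell\omega$, so $\tilde v_t$ has weight at most $q\omega$. The errors of all merges in call $t$ sum to $\tilde v_t-v_t$. If $W=0$ then $z=0$. Otherwise, if the two outputs are given probabilities $|c|/W$ and $|c'|/W$, then
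$$\mathbb Ez=0,\qquad\mathbb E\|z\|^2\le W^2K\le4^\ell\omega^2K.\tag{8}$$

Divide the $2^{J-\ell}$ merge positions of level $\ell$ into groups of size
$$r_\ell:=\min\big(2^{\lfloor\ell/2\rfloor},\,2^{J-\ell}\big).$$
The groups are the same in every call. For a group $\gamma$ at level $\ell$, let $e_\gamma$ be the sum of all errors made so far at its positions, over all calls, and put
$$\pi_\gamma:=2^\ell\sqrt{r_\ell}/q.$$
Level $\ell$ has $q/(2^\ell r_\ell)$ groups, so
$$\sum_\gamma\pi_\gamma=\sum_{\ell=1}^Jr_\ell^{-1/2}\le\sum_{\ell\ge1}2^{-\lfloor\ell/2\rfloor/2}+\sum_{j\ge0}2^{-j/2}=5+3\sqrt2<10.\tag{9}$$
Define
$$E:=10\sum_\gamma\frac{\|e_\gamma\|^2}{\pi_\gamma},$$
and let $E_t$ be its value after call $t$. The triangle and Cauchy–Schwarz inequalities and (9) give $\|\sum_\gamma e_\gamma\|^2\le E$. This proves (6).

At a merge in group $\gamma$ the routine chooses the output with the smaller value of
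$$\frac{10}{\pi_\gamma}\big(2e_\gamma\cdot z+\|z\|^2\big)+p_t\cdot z.\tag{10}$$
This is the resulting change in $E$ plus $p_t\cdot z$. The smaller value is at most the mean under the probabilities above, and by (8) the mean is at most $10\cdot4^\ell\omega^2K/\pi_\gamma$. Group $\gamma$ performs $r_\ell$ merges per call and $r_\ell4^\ell=q^2\pi_\gamma^2$. Summing (10) over the call therefore gives
$$E_t-E_{t-1}+p_t\cdot(\tilde v_t-v_t)\le10K(q\omega)^2\sum_\gamma\pi_\gamma\le100K(q\omega)^2,$$
which is (7).

Each error is a sum of two atoms, so during call $t$ the vector $e_\gamma$ is stored as a list of at most $2r_\ell t$ atoms. Evaluating (10) for both outputs takes $O(r_\ell t)$ kernel evaluations and operations. The cost of the call is of order
$$\sum_{\ell=1}^Jq2^{-\ell}r_\ell t\le qt\sum_{\ell\ge1}2^{-\ell/2}=O(qt).$$
Each call adds at most $2(q-1)$ atoms to the lists, which gives the memory bound. ■

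**Proof [Proof of Theorem 8]** Note that $K/(\lambda m)=2^{-20}\Gamma$. Line 14 replaces each affine function by a convex combination of two lower bounds on $u_iL_i$, and it preserves $1\cdot\alpha=0$ because $d\cdot w=0$. Hence $(\alpha,h)$ remains a minorant. The widening in lines 8 and 18 keeps $I$ a bracket for $f$.

By (3) we have $|\alpha_i|\le4/n$ and $|d_i|\le8/n$. All atoms in lines 5 and 15 therefore have weight at most $\omega:=4/(\lambda n)$. If $m\le n$ then $q\omega=8/(\lambda m)$. If $m>n$ then line 15 produces at most two atoms, of weight at most $4/(\lambda m)$ each. In both cases
$$\|\tilde v\|\le\frac{8\sqrt K}{\lambda m}.\tag{11}$$
Let $E$ be the current value of $E_t$ from Theorem 7 if $m\le n$, and let $E=0$ if $m>n$. We write $v$ also for the sum of the list in line 15, which is the change in $\psi_\alpha$. By (6), at each visit to line 10,
$$\|\psi-\psi_\alpha\|^2\le E.\tag{12}$$

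Let $(\bar\psi,\bar b)$ be the primal solution that was passed to the procedure, and define the potential
$$V:=\sigma(\bar\psi,\bar b\,|\,\alpha,h)+\lambda\|\psi-\bar\psi\|^2+12\lambda E.\tag{13}$$
All three terms are nonnegative.

*Initial value.* Line 6 makes $m/2$ calls with $p_t=0$. By (7), at the first visit to line 10,
$$\lambda E\le\frac m2\cdot\frac{6400K}{\lambda m^2}=3200\cdot2^{-20}\,\Gamma\le\frac\Gamma{14}.$$
This bound holds trivially when $m>n$. By (12), $\|\psi-\bar\psi\|^2\le2\|\bar\psi-\psi_\alpha\|^2+2E$. The minorant has not yet changed, so Lemma 4 gives
$$V\le2\big(P(\bar\psi,\bar b)-D(\alpha,h)\big)+14\lambda E\le3\Gamma.\tag{14}$$

*Decrease.* Consider a pass in which the test in line 11 fails. By (5),
$$1\cdot s=(1\cdot h'-\alpha'\cdot f)-(1\cdot h-\alpha\cdot f)\ge\sigma(\psi,b\,|\,\alpha,h)-2\eta>\frac{3\Gamma}{16}.$$
Let $\Delta$ denote the change of a quantity during the pass, and let $\psi$ denote the value before the pass. By Lemma 6,
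$$1\cdot\Delta h-2\lambda\,\psi\cdot v=s\cdot w\ge\frac{3\Gamma}{16m}.$$
The first term of (13) changes by $-1\cdot\Delta h+2\lambda\,\bar\psi\cdot v$. The second changes by $2\lambda(\psi-\bar\psi)\cdot\tilde v+\lambda\|\tilde v\|^2$. Put $p=(\psi-\bar\psi)/6$, which is the vector whose values are passed in line 16. Then
$$\Delta V=-s\cdot w+\lambda\|\tilde v\|^2+12\lambda\big(\Delta E+p\cdot(\tilde v-v)\big).$$
The last term is zero if $m>n$, and otherwise it is bounded by (7). Together with (11) this gives
$$\Delta V\le-\frac{3\Gamma}{16m}+\frac{(64+76800)K}{\lambda m^2}=-\Big(\frac3{16}-\frac{76864}{2^{20}}\Big)\frac\Gamma m\le-\frac\Gamma{10m}.$$

*Accuracy.* Since $V\ge0$, it follows from (14) that there are at most $30m$ updates and that $V\le3\Gamma$ throughout. At termination (12) and (13) give $\lambda\|\psi-\psi_\alpha\|^2\le V/12\le\Gamma/4$, and line 11 gives $\sigma\le\Gamma/4$. By Lemma 4 the duality gap is at most $\Gamma/2$. The returned bracket has length at most $\eta=(\Gamma/2)/16$.

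*Cost.* If $m\le n$ there are at most $31m$ calls to `Compress`. Each uses $O(qm)=O(n)$ evaluations and operations, and together they store $O(n)$ numbers. Line 8 uses $O(n\min(m,n))$ evaluations. Line 18 uses at most $2n$, and lines 11–15 take $O(n)$ time.

In line 8 the bracket is widened by at most $\sqrt K\|\psi-\bar\psi\|\le\sqrt{3K\Gamma/\lambda}\le2K/\lambda\le m\eta$. The first call to `Offset` therefore takes $O(n\log m)$ time. In line 18 it is widened by at most $8K/(\lambda m)\le\eta$, so each later call takes $O(n)$ time. The total is $O(nm(c_k+1))$.

Finally, $\psi$ is stored as a coefficient vector of length $n$. It has at most $31m$ nonzero entries if $m\le n$, and at most $n<m$ otherwise. ■

**Proof [Proof of Theorem 2]** Computing $K$ and executing lines 2–4 of Procedure 1 takes $O(n(c_k+1))$ time. After line 4, inequality (5) gives $\sigma(0,b\,|\,\alpha,h)\le\Gamma/16$. Since $\sum_i|\alpha_i|\le1$, we also have $\lambda\|\psi_\alpha\|^2\le K/(4\lambda)=\Gamma/4$. By Lemma 4 the hypotheses of Theorem 8 hold for $j=0$, and by induction they hold at every call. On exit $P(\psi,b)-D(\alpha,h)\le\Gamma\le\varepsilon$, so $(\psi,b)$ is $\varepsilon$–optimal.

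Call $j$ is made only if $2^j<N$. The values of $m$ therefore sum to at most $2^{21}N$, and the bounds on time, memory and sparsity follow from Theorem 8. For the hinge loss the dual solution is $a=h$, as noted after Definition 3. ■

The next lemma is used in the proofs of Theorems 9 and 11. A set of indices is *free* for $\mathcal E$ if no two distinct members of it form a pair in $\mathcal E$.

**Lemma 13** *Let $r,s\ge1$ be integers, let $g>0$, and suppose that $|\mathcal E|\le g^2/(2s)$. Then every set of at least $rs+g$ indices contains $r$ disjoint free sets of size $s$.*

**Proof** Remove the sets one at a time. Before each removal $\nu\ge s+g$ indices remain. By Turán's theorem, a graph with $\nu$ vertices and at most $|\mathcal E|$ edges has an independent set of size at least $\nu^2/(\nu+2|\mathcal E|)$. This is at least $s$ because $\nu(\nu-s)\ge g^2\ge2s|\mathcal E|$. ■

**Proof [Proof of Theorem 9]** Put $\theta:=\lambda\varepsilon M/2\le1/2$. Let the patterns of $T^0$ be the vertices of a regular simplex, scaled so that distinct vertices have kernel value $1-\theta$. Give $n_-:=\lfloor n/3\rfloor$ of them the label $-1$ and the other $n_+$ the label $1$.

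To *collapse* a set of indices is to move all of its patterns to one of them. After disjoint sets have been collapsed,
$$\Big\|\sum_ic_i\phi_i\Big\|^2=(1-\theta)\Big(\sum_ic_i\Big)^2+\theta\sum_C\Big(\sum_{i\in C}c_i\Big)^2,\tag{15}$$
where $C$ runs over the collapsed sets and the remaining singletons.

Let $r:=2\lfloor M/2500\rfloor$, so that $M/2500\le r\le M/1250$, and let $s:=\lfloor(n_+-n/12)/r\rfloor\ge1$. Since $s\le n/r$,
$$\frac{(n/12)^2}{2s}\ge\frac{nr}{288}\ge10^{-6}nM\ge|\mathcal E|.$$
By Lemma 13 there are disjoint free sets $C_1,\dots,C_r$ of $s$ positive samples each. At most $n/12+r$ positive samples lie outside them. Form $T^1$ by collapsing the first $r/2$ of these sets, $T^2$ by collapsing the last $r/2$, and $T^3$ by collapsing all of them. All three data sets agree with $T^0$ on $\mathcal E$.

Suppose that the proposed solution is $\varepsilon$–optimal for all three. If it is a dual solution $a$, put $\beta_i=y_ia_i/(2\lambda)$. In each data set let $\hat\psi=\sum_i\beta_i\phi_i$, let $a^*$ be an optimal dual solution, and let $\psi^*=\sum_ia_i^*y_i\phi_i/(2\lambda)$. By Lemma 4, $\psi^*$ is the optimal normal vector. Applying Lemma 4 to the proposed solution and an optimal solution of the other problem gives
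$$\lambda\|\hat\psi-\psi^*\|^2\le\varepsilon.\tag{16}$$
Put $B_j:=\sum_{i\in C_j}\beta_i$.

In $T^1$ at least $n_+/2\ge n_-$ positive samples are not collapsed. Assign the dual value $1/n$ to $n_-$ of them and to all negative samples, and zero to the rest. By (15) this feasible point has criterion value
$$\frac{2n_-}{n}-\frac{\theta n_-}{2\lambda n^2}\ge\frac{2n_-}n-\frac\varepsilon{12}.$$
Since $1\cdot a^*\le2n_-/n$, we obtain $\lambda\|\psi^*\|^2=1\cdot a^*-R^*\le\varepsilon/12$. By (15) and (16),
$$\lambda\theta\sum_{j\le r/2}B_j^2\le\lambda\|\hat\psi\|^2\le\big(1+12^{-1/2}\big)^2\varepsilon\le\frac53\varepsilon.$$
The same argument applies to $T^2$, so
$$\lambda\theta\sum_{j=1}^rB_j^2\le\frac{10}3\varepsilon.\tag{17}$$

In $T^3$ the dual problem is concave and invariant under permutations of the sets $C_j$. We may therefore choose $a^*$ with the same sum $A$ over each $C_j$. By (15) and (16), $\lambda\theta\sum_j(B_j-A/(2\lambda))^2\le\varepsilon$. Together with (17) and the triangle inequality this gives
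$$\frac{\theta rA^2}{4\lambda}\le\Big(1+\sqrt{10/3}\Big)^2\varepsilon\le8\varepsilon.$$
Hence $(rA)^2\le64r/M\le64/1250$, and so
$$rA<0.23.\tag{18}$$

We now contradict (18). If $a^*_j=1/n$ for all negative samples, the equality constraint gives
$$rA\ge\frac{n_-}n-\frac1{12}-\frac rn\ge\frac14-\frac1{2500}-\frac1{1250}>0.24.$$
Otherwise some negative sample has $a_j^*<1/n$. The sets $C_1,\dots,C_r$ contain more than $n/3$ samples, so one of these samples has $a_i^*<1/n$. Increasing $a_i^*$ and $a_j^*$ together is then feasible. By (15) the derivative of $R$ in this direction is $2-\theta(A+a_j^*)/(2\lambda)$, and it cannot be positive. Thus
$$A\ge\frac{8}{\varepsilon M}-\frac1n\ge\frac{799}M,\qquad rA\ge\frac{799}{2500}>0.31.$$
Both cases contradict (18), which proves the stated property of $T^0$.

Finally, suppose that with positive probability an algorithm stops on $T^0$ after at most $10^{-6}nM$ evaluations. Each such run is also a run on some collapsed data set for which its output is inaccurate. There are finitely many collapsed data sets, so the algorithm fails with positive probability on one of them. ■

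**Proof [Proof of Theorem 11]** Write $\rho=R^*$ and decrease $\theta$ so that $\theta/\lambda=M$. As in the last paragraph of the previous proof, it suffices to show the following. If $|\mathcal E|\le10^{-7}\rho^5nM$, then no $(\beta,b)$ is $\varepsilon$–optimal for all those members of a fixed finite family of instances that agree with the given instance on $\mathcal E$.

Let $G$ be the kernel matrix and let $\phi_i^0$ be vectors with Gram matrix $G-\theta I$. For a partition $\mathcal C$ of the indices, let $C(i)$ be the class of $i$, let the vectors $o_C$ be orthonormal, and consider the instance with features
$$\phi_i=\big(\phi_i^0,\ \sqrt\theta\,y_i\,o_{C(i)}\big).$$
The partition into singletons has kernel matrix $G$. If all classes are free, the kernel matrix agrees with $G$ on $\mathcal E$ and on the diagonal.

Put $\psi^0=\sum_i\beta_i\phi_i^0$, $\mu_i=y_i(\psi^0\cdot\phi_i^0+b)$ and $B_C=\sum_{i\in C}y_i\beta_i$, and write $[t]_+=\max(0,t)$. The criterion value of $(\beta,b)$ is
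$$P_{\mathcal C}=\lambda\|\psi^0\|^2+\lambda\theta\sum_CB_C^2+\frac1n\sum_i\big[1-\mu_i-\theta B_{C(i)}\big]_+.\tag{19}$$
Since $((\psi^0,0),b)$ is a primal point for the partition into singletons,
$$\lambda\|\psi^0\|^2+\frac1n\sum_i[1-\mu_i]_+\ge\rho.\tag{20}$$

Let $p=\lceil512/\rho^2\rceil$, $r=\lfloor\rho M/(8p)\rfloor$ and $s=\lfloor(1-\rho/16)n/(pr)\rfloor$. The assumptions on $M$ give $r\ge1$ and $s\ge1$. Hence $r\ge\rho M/(16p)$, and
$$r\ge\frac{\rho^3M}{8208},\qquad pr\le\frac{\rho M}8\le\frac{\rho n}{1024},\qquad p^2r\ge\frac{32M}\rho.\tag{21}$$
Since $ps\le n/r$, we have $(\rho n/16)^2/(2ps)\ge\rho^2nr/512\ge|\mathcal E|$. By Lemma 13 there are disjoint free sets $C_1,\dots,C_r$ of size $ps$. They miss at most $\rho n/16+pr\le\rho n/8$ indices. The *coarse* partition consists of these sets and the remaining singletons. A *fine* partition is obtained by cutting each $C_j$ into $p$ sets of size $s$.

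For any of these partitions take $b=0$ and $\psi=(0,\theta^{-1/2}\sum o_C)$, with the sum over the classes inside $C_1\cup\dots\cup C_r$. This shows that the optimal value is at most $pr/M+\rho/8\le\rho/4$.

Suppose that $(\beta,b)$ is $\varepsilon$–optimal for the given instance, the coarse partition and all fine partitions. Then $P_{\mathcal C}\le2\rho$ for the first and $P_{\mathcal C}\le\rho/2$ for the others. By (19),
$$\theta^2\sum_i\beta_i^2\le2\rho M,\qquad\theta^2\sum_{j}B_{C_j}^2\le\frac{\rho M}2.\tag{22}$$

Choose a fine partition uniformly at random. For $i\in C_j$,
$$\mathbb EB_{C(i)}=(1-\tau)y_i\beta_i+\tau B_{C_j},\qquad\tau=\frac{s-1}{ps-1}\le\frac1p,$$
and for the other indices $B_{C(i)}=y_i\beta_i$. Apply Jensen's inequality to (19), and then use (20), the Cauchy–Schwarz inequality, (22) and (21). This gives
$$\mathbb EP_{\mathcal C}\ \ge\ \rho-\frac\theta n\sum_i|\beta_i|-\frac\theta{pr}\sum_j|B_{C_j}|\ \ge\ \rho-\sqrt{\frac{2\rho M}n}-\sqrt{\frac{\rho M}{2p^2r}}\ \ge\ \frac{3\rho}4,$$
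where the last step also uses $M\le\rho n/128$. This contradicts $P_{\mathcal C}\le\rho/2$. ■

## Appendix A. Algorithms

The routines `Offset` and `Select` are specified in the proofs of Lemmas 5 and 6. Procedure 3 gives the routine of Theorem 7. The lists `e[ℓ,γ]` persist between calls and are emptied when the routine is reset.

**Procedure 3** This routine replaces a list of $q=2^J$ atoms by one atom.

```
1:  Compress((A_1, ..., A_q), p)
2:  for (ℓ = 1, ..., J) do
3:      r ← min(2^⌊ℓ/2⌋, 2^(J−ℓ)),  π ← 2^ℓ √r / q
4:      for (t = 1, ..., 2^(J−ℓ)) do
5:          let A_(2t−1) = c φ_i and A_(2t) = c' φ_j
6:          γ ← ⌈t/r⌉,  W ← |c| + |c'|
7:          for each A in {W sign(c) φ_i, W sign(c') φ_j} do
8:              z(A) ← A − c φ_i − c' φ_j
9:              cost(A) ← (10/π)(2 e[ℓ,γ]·z(A) + ‖z(A)‖²) + p·z(A)
10:         end for
11:         A_t ← a choice of A with the smallest cost
12:         append z(A_t) to e[ℓ,γ]
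13:     end for
14: end for
15: Return(A_1)
```
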